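# Globally Optimal Pixel Labeling in Almost-Linear Time for Every Fixed Frame Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel labeling with a tree metric can be solved exactly by a few min cuts, because a tree metric is a sum of cuts. We study the larger class of *frame* metrics, the graph metrics for which the standard metric relaxation is exact. These need not be sums of cuts, and the known algorithm for the whole class solves a linear program. For a frame with $k$ labels and an energy with $m$ terms and polynomially bounded integer weights, we find a global minimum deterministically in time $k^{O(1)}m^{1+o(1)}$.

In the same time, and again for polynomially bounded integer data, we compute the exact value and an optimal dual solution of every undirected weighted multiflow problem with $k$ terminals whose tight span has dimension at most two. Our main technical result is that in dimension two, a multiflow that cannot be improved by pushing flow around a single cycle of an auxiliary graph is nearly optimal.

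## 1. Pixel Labeling Problems with Frame Metrics

Suppose each pixel $i$ has an observation $o_i$ and must receive a label $x_i$, where labels and observations are nodes of a graph $\Gamma$ with path metric $d_\Gamma$. We want to minimize

$$E(x)=\sum_i \lambda_i\, d_\Gamma(x_i,o_i)+\sum_{(i,j)\in\mathcal N}\lambda_{ij}\, d_\Gamma(x_i,x_j). \tag{1}$$

The weights are nonnegative and the neighborhood system $\mathcal N$ is arbitrary. This is also known as the minimum 0-extension problem.

When $\Gamma$ is a tree, Felzenszwalb, Pap, Tardos and Zabih [10] minimize (1) at the cost of logarithmically many min cuts, improving on Kolen [19]. Each tree edge poses a binary question, and the answers fit together. Other tractable metrics have no such decomposition, the smallest example being $K_{2,3}$. We ask whether these can still be handled about as fast as a min cut.

### 1.1. The energy minimization problem

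A *frame* is a connected bipartite graph with no isometric cycle of length six or more, whose edges can be oriented so that opposite edges of every 4-cycle point the same way. Trees, products of two trees and the graphs $K_{2,r}$ are frames.

The property we use is geometric. Let $S$ be a set of $k$ *terminals*, and let $\mu$ be a symmetric nonnegative matrix on $S$ with zero diagonal. For $g\in\mathbb R^S$ define the *slacks*

$$\sigma_{ab}(g)=g_a+g_b-\mu_{ab},$$

where $a=b$ is allowed. Let $P$ be the polyhedron on which all slacks are nonnegative. Its coordinatewise minimal points form the *tight span* $T$, a union of faces of $P$ [8]. A tree metric has a one-dimensional tight span. For a frame metric the dimension is at most two.

### 1.2. Application: weighted multiflows

Let $G=(V,\mathcal E)$ be an undirected graph with capacities $c_e$, and let $S\subseteq V$. The *$\mu$-weighted multiflow problem* asks for a fractional packing of paths of maximum value, where a unit of flow between terminals $a$ and $b$ is worth $\mu_{ab}$. Its dual is

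$$\min\Big\{\sum_e c_e l_e \;:\; l\ge 0,\ \text{every $a$–$b$ path has $l$-length at least }\mu_{ab}\Big\}. \tag{2}$$

Hirai [11, 12] showed that, for fixed rational $\mu$, these problems have optimal solutions with bounded denominators exactly when $\dim T\le2$. The weights $\mu$ need not satisfy the triangle inequality.

### 1.3. Summary of our results

Throughout, $m$ is the number of edges or energy terms, and all input numbers are integers bounded by a polynomial in $m+k$.

**Theorem 1.1** *If $\dim T\le 2$, an exact optimal solution of (2), and hence the maximum multiflow value, can be computed deterministically in time $k^{O(1)}m^{1+o(1)}$.*

**Theorem 1.2** *If $\Gamma$ is a frame with $k$ nodes, a global minimum of (1) can be computed deterministically in time $k^{O(1)}m^{1+o(1)}$.*

**Corollary 1.3** *If a fixed graph $\Gamma$ is a retract of a Cartesian product of frames, (1) can be minimized in time $m^{1+o(1)}$.*

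Section 3 gives an algorithm that pushes flow around cycles until no cycle helps. Section 4 shows that the result is then nearly optimal. Section 5 makes it exact.

## 2. Related Work

### 2.1. Polynomial time algorithms for pixel labeling

Minimizing (1) is polynomial if $\Gamma$ is orientable and modular [13], and NP-hard otherwise [15]. The algorithms for the whole tractable class [13, 9] solve linear programs, as do the earlier ones for frames [15] and for graphs assembled from frames [18]. Min cuts suffice for median graphs [6], and Karzanov gave a combinatorial polynomial algorithm for $K_{2,r}$ [17].

Single-commodity flows can be computed in almost-linear time [5, 2], and with randomization in near-linear time [21]. For general multicommodity flow, the near-linear algorithms have running time polynomial in the inverse accuracy [20], and the high-accuracy algorithms are far from linear [3]. Directed two-commodity flow is already as hard as linear programming [7]. We know of no previous almost-linear algorithm for all frames, or for all two-dimensional weights.

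We borrow several ideas. The tight span formulation is due to Karzanov and Hirai [15, 11]. The interior point method and its power barrier follow Chen et al. [5]. Replacing two commodities by their sum and difference goes back to Hu [14]. Lemma 4.1 is a quantitative form of Dress's dimension criterion [8], and the rounding in Section 5 is a version of Hirai's $\ell_1$-grid argument [11]. The new ingredient is Theorem 3.1.

### 2.2. Karzanov's results on frames

**Theorem 2.1** *(Karzanov [15, 16]) Let $\Gamma$ be a frame and $\mu=d_\Gamma$.*

1. *The minimum of (1) equals the minimum cost of a semimetric on the labels and pixels that extends $\mu$. An optimal labeling can be found in polynomial time.*
2. *The tight span has dimension at most two. It is covered by unit segments and unit $\ell_1$-squares, one for each edge and each 4-cycle of $\Gamma$.*

### 2.3. Minimum-ratio cycles

Suppose each arc of a graph has a positive *length* and a real *gradient*. A circulation $f$, which may take either sign on an arc, has length $\sum\text{length}\cdot|f|$ and gradient $\sum\text{gradient}\cdot f$. Its *ratio* is its gradient divided by its length.

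**Theorem 2.2** *(Chen et al. [4, Section 3], with the dynamic trees of [5]) Consider a graph with $N$ arcs and data of polylogarithmic bit length, and parameters $q,\ell_0,\delta>0$. For some $\kappa=N^{-o(1)}$, a deterministic data structure maintains a circulation under the following operations.*

- *Read the flow on an arc, or update its length and gradient.*
- *Either certify that no circulation has ratio below $-q$, or add a circulation of length at most $\ell_0$ and gradient at most $-\kappa q\ell_0$.*

*It reports each arc whose length times flow has changed by $\delta$ since the arc was last updated or reported. There are $N^{o(1)}\ell_0/\delta$ reports per step, and each operation or report takes time $N^{o(1)}$, both amortized.*

## 3. The Cycle Algorithm

We discard zero rows of $\mu$ and multiply $\mu$ by 4. Let $M=\max\mu$, let $\chi_a$ be the unit vector of terminal $a$, and orient the edges of $G$ arbitrarily. For vectors $b_v\ge 0$ consider the problem

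$$\min_{g\in P^V}\ F_b(g)=\sum_{e=uv}c_e\|g_v-g_u\|_\infty+\sum_v b_v\cdot g_v. \tag{3}$$

Let $b^\circ_a=(1+\sum_ec_e)\chi_a$ for terminals $a$, and $b^\circ_v=0$ for other vertices. With $b=b^\circ$, problem (3) is equivalent to (2).

Indeed, at an optimum the $a$-th coordinate at vertex $a$ is zero. Otherwise we could gain by lowering it to zero and raising the other coordinates at that vertex by the same amount. So $l_{uv}=\|g_v-g_u\|_\infty$ is feasible for (2). Conversely, a feasible $l$ gives the points $g_v=(\min\{M,\operatorname{dist}_l(a,v)\})_{a\in S}$, which cost no more.

The algorithm uses the vector $b$ obtained by adding $1/(10|V|kM)$ to every coordinate of $b^\circ$. This raises the optimum by at most $1/10$.

Call the $2k$ vectors $\pm\chi_a$ *literals*. The dual of (3) has a variable $h_e(\alpha)\ge0$ for each edge and literal, and a variable $j_v(ab)\ge0$ for each vertex and unordered pair of terminals, including $a=b$. It maximizes $\mathrm{val}=\sum\mu_{ab}\,j_v(ab)$ subject to

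$$\sum_\alpha h_e(\alpha)=c_e,\qquad \sum_{ab}j_v(ab)(\chi_a+\chi_b)=b_v+\sum_{e\text{ into }v}f_e-\sum_{e\text{ out of }v}f_e,$$

where $f_e=\sum_\alpha h_e(\alpha)\alpha$. For any vectors $g_v$ and numbers $l_e$, these constraints give

$$\sum_e c_el_e+\sum_v b_v\cdot g_v-\mathrm{val}=\sum_{e=uv,\,\alpha}h_e(\alpha)\big(l_e-\alpha\cdot(g_v-g_u)\big)+\sum_{v,\,ab}j_v(ab)\,\sigma_{ab}(g_v). \tag{4}$$

In particular, $\mathrm{val}$ is at most the optimum $\mathrm{OPT}$ of (3).

Let $\Psi$ be the set of differences $\alpha-\beta$ of literals. The *lifted graph* has nodes $V\times\Psi$ and two kinds of arcs.

- For $e=uv$ and $\alpha\ne\beta$, an arc goes from $(u,\alpha-\beta)$ to $(v,\alpha-\beta)$. A unit of flow on it raises $h_e(\alpha)$ and lowers $h_e(\beta)$ by one.
- An arc goes from $(v,\psi+\chi_a+\chi_b)$ to $(v,\psi)$ whenever both nodes exist. A unit of flow on it raises $j_v(ab)$ by one.

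Every circulation preserves the dual equations. To see this, multiply flow conservation at $(v,\psi)$ by $\psi$ and sum over $\psi$.

The algorithm uses circulations to decrease the potential

$$\Phi=\frac{\mathrm{OPT}-\mathrm{val}}{t}+\frac1\theta\sum_X X^{-\theta},$$

where $X$ ranges over the dual variables. The gradient of an arc is the derivative of $\Phi$ along it. Its length is the sum of $X^{-1-\theta}$ over the one or two variables it changes.

Let $\varepsilon=k^{-C}$ for a large absolute constant $C$. A *phase* pushes flow until no circulation has ratio below $-\varepsilon$. We then halve $t$ and begin the next phase.

### 3.1. Proof of correctness

At the end of a phase put $D_e(\alpha)=t\,h_e(\alpha)^{-1-\theta}$ and $\pi_v(ab)=t\,j_v(ab)^{-1-\theta}$. Give each direction of each arc the cost $t(\pm\text{gradient}+\varepsilon\cdot\text{length})$. There is no negative cycle, so shortest paths give potentials $y_v(\psi)$ with

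$$|y_v(\psi+\chi_a+\chi_b)-y_v(\psi)-\mu_{ab}-\pi_v(ab)|\le\varepsilon\,\pi_v(ab), \tag{V}$$

$$|y_v(\alpha-\beta)-y_u(\alpha-\beta)-D_e(\beta)+D_e(\alpha)|\le\varepsilon\,\big(D_e(\alpha)+D_e(\beta)\big). \tag{E}$$

Both conditions survive replacing $y_v(\psi)$ by $(y_v(\psi)-y_v(-\psi))/2$. So we assume that each $y_v$ is odd.

If each $y_v$ were linear in $\psi$, it would be a good solution of (3). But it is only approximately linear, and $\varepsilon$ is far larger than the accuracy we need. Section 4 proves that in dimension two the error can be repaired.

**Theorem 3.1** *Suppose $\dim T\le2$, $(h,j)$ is feasible, and odd functions $y_v$ satisfy (V) and (E) for positive numbers $D,\pi$. Then there is $\tilde g\in P^V$ with*

$$F_b(\tilde g)\le \mathrm{val}+4H,\qquad H=\sum h_e(\alpha)D_e(\alpha)+\sum j_v(ab)\pi_v(ab).$$

*Each $\tilde g_v$ is computed from $y_v$ with $k^{O(1)}$ arithmetic operations.*

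At the end of a phase $H=t\sum_XX^{-\theta}$. Therefore

$$\mathrm{OPT}\le F_b(\tilde g)\le\mathrm{val}+4t\sum_XX^{-\theta}. \tag{5}$$

### 3.2. Running time

The lifted graph has $N=k^{O(1)}m$ arcs. We start with $h_e(\alpha)=c_e/2k$, so that $f_e=0$. We set $j_v(ab)=1/(20|V|k^2M)$ for $a\ne b$, and the equations then determine positive values $j_v(aa)$. All variables start above $N^{-O(1)}$, and feasibility keeps them below $N^{O(1)}$.

We run $n_0=\Theta(\log N)$ phases, starting from a polynomial upper bound $t$ on $\mathrm{OPT}$, and set $\theta=1/n_0$. Initially $\Phi=O(N/\theta)$. By (5), halving $t$ multiplies $\Phi$ by at most $1+4\theta$. Hence $0\le\Phi=O(N/\theta)$ throughout.

This has two consequences. All variables stay above $\exp(-O(\log^2N))$, so polylogarithmic precision suffices. Also the final error in (5) is $O(tN)$, which is below $1/10$ for suitable $n_0$.

We implement a phase with Theorem 2.2. Take $q=\varepsilon/2$, $\ell_0=c\kappa\varepsilon$ and $\delta=c\kappa\varepsilon/k^3$, for a small constant $c$. When an arc is reported, we recompute all variables and update all arcs that belong to the same edge or vertex of $G$. Since $X^\theta=O(1)$, the stored gradients and lengths are then always correct to within $\kappa\varepsilon/10$ times the length.

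A circulation of length at most $\ell_0$ changes $\Phi$ by its gradient plus $O(\ell_0^2)$. So each step lowers $\Phi$ by $\Omega(\kappa^2\varepsilon^2)$, and all phases together take time $k^{O(1)}m^{1+o(1)}$.

We compute $y$ only after the last phase, using the min-cost flow algorithm of [2]. The margin between $q$ and $\varepsilon$ lets us round the arc costs first. We obtain a solution of (3) for $b^\circ$ that is within $1/5$ of optimal.

## 4. The Repair Algorithm

This section proves Theorem 3.1. We first replace $y_v$ by a linear function $\hat g_v$ whose error in each coordinate depends only on "nearby" literals. We then lower $\hat g_v$ slightly, in a way that absorbs those errors.

### 4.1. The geometry of the slacks

To compare the two ends of an edge $e=uv$, interpolate $y=(1-s)y_u+sy_v$ for $s\in[0,1]$. Condition (V) holds for all $s$, with $\pi$ interpolated too. A dot denotes the derivative in $s$, and statements about derivatives hold almost everywhere. We drop the subscript $e$. The notation $O(\cdot)$ hides absolute constants.

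Define

$$g_a=\tfrac12y(2\chi_a),\qquad \tau_{ab}=y(\chi_a+\chi_b)-\mu_{ab},\qquad \operatorname{err}(\alpha,\beta)=y(\alpha-\beta)-(\alpha-\beta)\cdot g .$$

By (V), both $\tau_{ab}$ and $\sigma_{ab}(g)$ lie in $(1\pm\varepsilon)\pi(ab)$. For the latter, apply (V) along $-2\chi_b,\ \chi_a-\chi_b,\ 2\chi_a$. In particular $g\in P$.

Join $\chi_a$ to $-\chi_b$ by a *link* of length $\tau_{ab}$, for all $a,b$. Let $d$ be the resulting shortest path metric on literals, and let $\delta(a,b)=\min_\pm d(\chi_a,\pm\chi_b)$.

The function $\operatorname{err}$ is antisymmetric, vanishes when $\beta=\pm\alpha$, and satisfies $\operatorname{err}(\alpha,\beta)=\operatorname{err}(-\beta,-\alpha)$. By (V),

$$\operatorname{err}\text{ is $3\varepsilon$-Lipschitz in each argument with respect to } d. \tag{6}$$

Let $\ell=\max_\alpha D(\alpha)$. Applying (E) to $\alpha-\beta=(-\beta)-(-\alpha)$ shows that the sums $D(\alpha)+D(-\alpha)$ agree up to a factor $1+O(\varepsilon)$. Together with (E) this gives

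$$D(\alpha)+D(-\alpha)\ge\ell/2,\qquad \tfrac{d}{ds}\operatorname{err}(\alpha,\beta)=O(\varepsilon\ell). \tag{7}$$

For a link from a positive literal $\alpha$ to a negative literal $\beta$, (E) says

$$\dot\tau=D(\beta)-D(\alpha)\pm\varepsilon\big(D(\alpha)+D(\beta)\big). \tag{8}$$

The next lemma is our only use of the dimension.

**Lemma 4.1** *Let $g\in P$, and take three pairs of terminals with positive weights and with slacks $s_1,s_2,s_3$. Then for some $i\neq i'$, pairs $i$ and $i'$ either share a terminal or contain terminals $a,b$, one from each, with $\sigma_{ab}(g)\le s_i+s_{i'}$.*

PROOF: Suppose not. Restrict $g$ to the six terminals, and lower each pair until it is tight, keeping the coordinates nonnegative. Slacks between different pairs remain positive. Each pair has positive weight, so we can move a small amount from one of its coordinates to the other. This gives a three-dimensional family of feasible vectors on the six terminals.

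Extend each of these vectors to $P$ by large values, and lower it to a point of $T$. The six coordinates do not change, since they lie in tight pairs. So $T$ has a three-dimensional projection, a contradiction. ■

Put
$$\rho_a=\min_b\tau_{ab},\qquad r_a=\min\{\tau_{ab}:\mu_{ab}>0\},$$
and use the same notation for the literals $\pm\chi_a$. We will use two facts.

**(A)** Among any three terminals there are two, $a$ and $b$, such that $\chi_a$ is joined to $\chi_b$ or $-\chi_b$ by at most three links of total length at most $5\max(r_a,r_b)$. This is Lemma 4.1, applied to the pairs that attain the values $r$.

**(B)** If $\rho_a<r_a$, then $g_a\le(1+3\varepsilon)\rho_a$, and so $d(\chi_a,-\chi_a)\le\tau_{aa}\le3\rho_a$. This holds because $\rho_a$ is attained by a pair of weight zero.

**Lemma 4.2** *If $d(\alpha,\beta)\le R$, then $\alpha$ and $\beta$ are joined by a walk with at most 54 links and length at most $90R$.*

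PROOF: Assume $\alpha\ne\beta$. All literals on a shortest path have $\rho\le R$. Call two of them *adjacent* if they are joined by at most six links of total length at most $10R$. This defines a connected graph. It suffices to show that its independent sets have size at most five, for then its diameter is at most nine.

By (B), any two literals with $\rho<r$ are adjacent. Now take an independent set of literals with $\rho=r$. Say that $\xi$ *opposes* $\xi'$ if $\xi$ is joined to $-\xi'$ as in (A). Two literals that oppose the same one are adjacent, so opposition is a matching on our set. By (A), any three members include a matched pair. So there are at most four members. ■

### 4.2. Choosing two axes

For each terminal choose $\lambda_a\in[1,2]$ and $\kappa_a\in[20,40]$ uniformly and independently. The *priority* of $a$ is $\lambda_ar_a$.

Let $p$ be the terminal of least priority. Call $a$ *far* from $p$ if $\delta(a,p)>\kappa_ar_a$. Let $q$ be the far terminal of least priority, or $q=p$ if there is none. We call $p$ and $q$ the *axes*.

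If $\delta(a,p)\ge20r_a$ and the priority of $b$ is at least that of $a$, then (A) gives

$$\min\{\delta(b,p),\delta(b,a)\}\le10\,r_b. \tag{9}$$

Hence every terminal $b$, far or not, is within $40r_b$ of an axis.

As $s$ varies, the axes change at isolated *switches*. We ignore switches that only exchange $p$ and $q$, since the construction below is symmetric in them. We assign every other switch a terminal $a$, its *site*.

**Lemma 4.3** *Switches with site $a$ occur at rate at most $k^{O(1)}T_a/r_a$, where $T_a$ is the largest $|\dot\tau|$ on a link within distance $O(r_a)$ of $\chi_a$. Such a switch moves the axes by $O(kr_a)$ in $\delta$, in expectation.*

PROOF: There are three types of switch.

*Type 1: $q$ changes because two far terminals $a,b$ tie in priority.* Then $r_b=\Theta(r_a)$, and $\delta(a,b)\le10r_b$ by (9).

*Type 2: $q$ changes to or from $a$ because $\delta(a,p)=\kappa_ar_a$.* The other value of $q$ is either $p$ or a far terminal $b$ of larger priority. In the second case (9) gives $\delta(a,b)\le 10r_b$ and
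$$20r_b<\delta(b,p)\le10r_b+40r_a,$$
so $r_b=\Theta(r_a)$. In both cases $q$ moves by $O(r_a)$.

*Type 3: $p$ changes from $a$ to $a'$ because they tie in priority.* If each is far from the other, the axes are only exchanged. Otherwise $\delta(a,a')\le80r_a$. Consider the terminals that are far from $a$ or from $a'$. If there are none, $q$ follows $p$. If there are some, let $b$ be the one of least priority, so that $r_a\le2r_b$.

Now $q$ changes only if $b$ is far from exactly one of $a,a'$. This requires $\kappa_br_b$ to lie between $\delta(b,a)$ and $\delta(b,a')$, which has probability at most $4r_a/r_b$. In that event $b$ is one of the two values of $q$, and $\delta(a,b)=O(r_b)$. The other value is $a$, $a'$, or a far terminal $b'$. In the last case (9) gives $20r_{b'}\le10r_{b'}+O(r_b)$, so $b'$ is also within $O(r_b)$ of $b$. Summing over $b$, the expected movement is $O(kr_a)$.

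Finally, priorities of $a$ and $b$ tie at rate $O(|\dot r_a|/r_a+|\dot r_b|/r_b)$. The event of Type 2 has rate $O((|\dot\delta(a,p)|+|\dot r_a|)/r_a)$. In each type, the links that determine these derivatives lie within $O(r_a)$ of the site. ■

### 4.3. Making the potentials linear

Given the axes, consider the list $\chi_p,-\chi_p,\chi_q,-\chi_q$. For an entry $\xi$, let $\eta$ be a literal of the other axis and put

$$z(\xi)=\tfrac12\big(\operatorname{err}(\xi,\eta)+\operatorname{err}(\xi,-\eta)\big).$$

This does not depend on the sign of $\eta$, and it is odd in $\xi$. The symmetries of $\operatorname{err}$ and (6) give

$$z(\xi)-z(\xi')=\operatorname{err}(\xi,\xi')\ \text{ if }\xi'\ne-\xi,\qquad |z(\xi)-z(\xi')|\le3\varepsilon\, d(\xi,\xi')\ \text{ always}. \tag{10}$$

For a literal $\alpha$, pick a random *anchor* $\xi$ from the list, with probability proportional to $(80r_\alpha-d(\alpha,\xi))^+$. These weights sum to at least $40r_\alpha$. Define

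$$Z(\alpha)=\frac{\rho_\alpha}{r_\alpha}\;\mathbb E\big[\operatorname{err}(\alpha,\xi)+z(\xi)\big],\qquad \hat g_a=g_a+Z(\chi_a).$$

The expectation is over both the axes and the anchor. Note that $Z$ is odd.

The expectation can be computed with $k^{O(1)}$ operations. Once we condition on the priorities of $p$ and $q$, the other terminals are independent. So the probability of each pair of axes is an integral of a piecewise polynomial in at most two variables.

Let $K$ be a large absolute constant, and put

$$B(\alpha)=\{\beta:d(\alpha,\beta)\le K\rho_\alpha\},\qquad D^*(\alpha)=\max_{\beta\in B(\alpha)}D(\beta).$$

**Lemma 4.4** *We have $\sigma_{ab}(\hat g)=(1\pm O(\varepsilon))\tau_{ab}$. Moreover, for some $\varepsilon_1=k^{O(1)}\varepsilon$ and all literals $\alpha,\beta$,*

$$\big|(\alpha-\beta)\cdot\dot{\hat g}-D(\beta)+D(\alpha)\big|\le\varepsilon_1\big(D^*(\alpha)+D^*(\beta)\big). \tag{11}$$

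PROOF: *Slacks.* Let $\alpha,\beta$ be the ends of a link of length $\tau$, so that $\rho_\alpha,\rho_\beta\le\tau$. We need $Z(\alpha)-Z(\beta)=O(\varepsilon\tau)$. If $\rho=r$ for both literals, all their anchors lie within $O(\tau)$ of each other, and (6) and (10) apply.

Suppose instead that $\rho_\alpha<r_\alpha$. By (B), each anchor $\xi$ of $\alpha$ has $d(\xi,-\xi)=O(r_\alpha)$. By (6) and (10), the expectation in $Z(\alpha)$ is $O(\varepsilon r_\alpha)$, so $Z(\alpha)=O(\varepsilon\tau)$. The same holds for $\beta$ if $\rho_\beta<r_\beta$. Otherwise $r_\beta\le\tau$ and $d(\beta,-\beta)\le5\tau$, so again $Z(\beta)=O(\varepsilon\tau)$.

*A crude bound.* We show that $|\dot Z(\alpha)|\le k^{O(1)}\varepsilon\ell$. There are four contributions.

- The values of $\operatorname{err}$ and $z$ change at rate $O(\varepsilon\ell)$, by (7).
- For fixed axes, the anchor probabilities change at rate $O(k\ell/r_\alpha)$. The terms they average differ by $O(\varepsilon r_\alpha)$.
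- The factor $\rho_\alpha/r_\alpha$ changes at rate $O(\ell/r_\alpha)$, and only where it is less than one. There the expectation is $O(\varepsilon r_\alpha)$.
- Suppose a switch moves the axes by $\Delta$. Match the old and new lists, changing signs if necessary. Each term changes by $O(\varepsilon\Delta)$ and each probability by $O(\Delta/r_\alpha)$. By (6) and (10) the average changes by $O(\varepsilon\Delta)$. By Lemma 4.3, all switches together contribute $k^{O(1)}\varepsilon\ell$.

We have
$$(\alpha-\beta)\cdot\hat g=y(\alpha-\beta)-\operatorname{err}(\alpha,\beta)+Z(\alpha)-Z(\beta).$$
So (E), (7) and the crude bound prove (11) when $D^*(\alpha)+D^*(\beta)\ge\ell/4$.

*The remaining case.* By (7), the set $B(\alpha)\cup B(\beta)$ now contains no two opposite literals. Since $K$ is large, the following statements hold on a neighborhood of $s$:

- By (B), $\rho=r$ for $\alpha$ and for $\beta$.
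- No two of their possible anchors are opposite.
- Each possible anchor $\xi$ of $\alpha$ has $\rho_\xi\le80r_\alpha$, and so $r_\xi=\rho_\xi$ by (B). The same holds for $\beta$.

Choose anchors $\xi$ of $\alpha$ and $\xi'$ of $\beta$, independently given the axes. By (10),

$$(\alpha-\beta)\cdot\hat g=\mathbb E\big[y(\alpha-\xi)+y(\xi-\xi')+y(\xi'-\beta)\big].$$

For fixed $\xi,\xi'$, condition (E) shows that the derivative of the bracket telescopes to $D(\beta)-D(\alpha)$, with error $O(\varepsilon)(D^*(\alpha)+D^*(\beta))$. By (6), the bracket is $O(\varepsilon)$-Lipschitz in $\xi$ and $\xi'$. It therefore suffices to show that the law of $\xi$ given the axes moves at expected speed $k^{O(1)}D^*(\alpha)$ in transportation distance. The argument for $\xi'$ is the same.

For fixed axes, that law is supported within $80r_\alpha$ of $\alpha$ and depends only on links inside $B(\alpha)$. By (8), its speed is $O(kD^*(\alpha))$.

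A switch that moves the axes by $\Delta$ moves the law by $O(\Delta)$. We claim that if it moves the law at all, then its site $a$ has $r_a=O(r_\alpha)$ and lies within $O(r_\alpha)$ of $\alpha$, up to sign. Say that $\alpha$ *uses* a terminal if one of its two literals is a possible anchor of $\alpha$. Only one sign can occur.

- In Types 1 and 2, the law changes only if $\alpha$ uses a value of $q$ other than $p$. That terminal has $r=\Theta(r_a)$ and lies within $O(r_a)$ of the site.
- In Type 3, the same reasoning applies if $\alpha$ uses $a$ or $a'$. Otherwise $\alpha$ uses both values of $q$, and they differ. One of them is the terminal $b$ with $r_a\le2r_b$ and $\delta(a,b)=O(r_b)$.

A terminal used by $\alpha$ has $r\le80r_\alpha$, so the claim follows. For large $K$, the claim and (8) give $T_a=O(D^*(\alpha))$. Lemma 4.3 now gives the required speed. ■

### 4.4. Absorbing the remaining error

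At each $s$, let $\alpha_0$ minimize $D^*$ and put $\hat\ell=\alpha_0\cdot\dot{\hat g}+D(\alpha_0)$. By (11),

$$\hat\ell-\alpha\cdot\dot{\hat g}=D(\alpha)\pm2\varepsilon_1D^*(\alpha)\quad\text{for all }\alpha. \tag{12}$$

The right side may be negative, since $D^*(\alpha)$ can be much larger than $D(\alpha)$. We fix this by mixing into each coordinate a little of the motion of the nearby literals.

Consider walks $\omega=(\alpha=\alpha^0,\alpha^1,\dots,\alpha^n)$ along links, with $1\le n\le54$. Let $\tau(\omega)$ be the length of $\omega$, and let $\omega^-$ be $\omega$ without its last link. Call $\omega$ *short* if $\tau(\omega)<100K\rho_\alpha$. Put

$$Q_\omega=\min\big\{\tau(\omega)-\tau(\omega^-),\ (100K\rho_\alpha-\tau(\omega^-))^+\big\}.$$

Let $\gamma=c\,k^{-54}$ for a small absolute constant $c$, and define

$$\tilde g_a=\hat g_a+\sum_{n=1}^{54}(-\gamma)^n\sum_{\substack{\omega\text{ from }\chi_a\\ \text{with }n\text{ links}}}Q_\omega .$$

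**Lemma 4.5** *We have $\tilde g\le\hat g$ and $\tilde g\in P$. If $\varepsilon_1\le\gamma^{54}/32$, then for all $\alpha$,*

$$\hat\ell-\alpha\cdot\dot{\tilde g}\ \ge\ \tfrac18\gamma^{54}D^*(\alpha). \tag{13}$$

PROOF: There are $k^n$ walks with $n$ links, and $0\le Q_\omega\le100K\rho_a$. The walks with one link contribute at most $-\gamma\rho_a$, which outweighs all longer walks. So $0\le\hat g_a-\tilde g_a\le\rho_a/10$, and $\tilde g\in P$ by Lemma 4.4.

Let $M_0=D(\alpha)$. For $n\geq 1$, let $M_n$ be the largest value of $D$ at the end of a short walk from $\alpha$ with $n$ links, or zero if there is none. We bound the contribution of each walk to $\hat\ell-\alpha\cdot\dot{\tilde g}$. For a negative literal $\alpha$ we use the mirror images of the walks, which have the same lengths.

If $\omega$ is short, $Q_\omega$ is the length of its last link. The signs of the literals alternate along $\omega$, so by (8) its contribution is at least

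$$\gamma^n\big((1-\varepsilon)D(\alpha^n)-(1+\varepsilon)D(\alpha^{n-1})\big).$$

If $\omega$ is not short and $n=1$, then $Q_\omega$ is $100K$ times the length of the shortest link at $\alpha$. By (8) the contribution is at least $-O(\gamma)M_0$.

If $\omega$ is not short and $n\ge2$, then either $Q_\omega=0$, or $\omega^-$ is short and $Q_\omega=100K\rho_\alpha-\tau(\omega^-)$. The contribution is at least $-O(\gamma^n)\max_{i<n}M_i$.

So the walks with $n$ links contribute at least
$$\gamma^n\Big(\tfrac12M_n-O(k^{54})\max_{i<n}M_i\Big).$$
For small $c$, summing over $n$ and using (12) gives

$$\hat\ell-\alpha\cdot\dot{\tilde g}\ \ge\ \frac14\sum_{n=0}^{54}\gamma^nM_n-2\varepsilon_1D^*(\alpha).$$

By Lemma 4.2, $\max_nM_n\ge D^*(\alpha)$, and (13) follows. ■

### 4.5. Proof of Theorem 3.1

PROOF: Choose $C$ so that $\varepsilon_1\le\gamma^{54}/32$. The vectors $\hat g_v$ and $\tilde g_v$ depend only on $y_v$, so all edges at $v$ agree on them. Put $l_e=\int_0^1\hat\ell\,ds$. By (13), $\|\tilde g_v-\tilde g_u\|_\infty\le l_e$.

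Let $\hat R$ and $\tilde R$ be the values of (4) for these $l_e$ and for $\hat g$ and $\tilde g$ respectively. Put
$$J=\sum_{e,\alpha} h_e(\alpha)\int_0^1 D_e^*(\alpha)\,ds.$$

The left side of (4) gives $\tilde R\le\hat R$, because $b\ge0$ and $\tilde g\le\hat g$. The right side gives $\tilde R\ge\gamma^{54}J/8$ by Lemma 4.5. It also gives $\hat R\le2H+2\varepsilon_1J$ by (12) and Lemma 4.4.

Hence $\tilde R\le2H+\tilde R/2$, and so $F_b(\tilde g)-\mathrm{val}\le\tilde R\le4H$. ■

## 5. Exact solutions

First we move each point into $T$. For each terminal $a$ in turn, replace $g_a$ by $\max\{0,\max_{b\ne a}(\mu_{ab}-g_b)\}$. This piecewise linear map sends $P$ onto $T$ and fixes $T$. It only lowers coordinates and it does not increase $\ell_\infty$ distances, so it does not increase the cost.

Applying this map to a segment shows that any $g,g'\in T$ are joined by a polygonal path in $T$ of length $\|g-g'\|_\infty$. Recall that the entries of $\mu$ are multiples of 4.

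**Lemma 5.1** *There is a random map $R:T\to T\cap(\frac12\mathbb Z)^S$, determined by one uniform threshold, with $\mathbb E R(g)=g$ and $\mathbb E\|R(g)-R(g')\|_\infty\le\|g-g'\|_\infty$.*

PROOF: Pick $\vartheta\in(0,1)$ uniformly. Let $\varphi(x)$ be the nearest even integer if it is within $\vartheta$ of $x$, and the nearest odd integer otherwise. Then $\varphi$ is monotone, odd and unbiased, and it commutes with even shifts.

For $g\in T$, consider the graph on $S$ formed by the pairs of slack zero. Call a component *proper* if it contains such a pair of positive weight. Coordinates outside the proper components are zero. By Lemma 4.1 there are at most two proper components.

For $a$ in a proper component, pick $b$ in the other one, or in the same one if there is only one. Put

$$R(g)_a=\tfrac12\big(\varphi(g_a+g_b)+\varphi(g_a-g_b)\big).$$

The other coordinates stay zero. Coordinates in one component agree up to sign and multiples of 4, so the choice of $b$ does not matter.

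Fix a closed face of $T$. Let $X,Y$ be coordinates from the proper components of its relative interior, with $Y=X$ if there is only one. On the boundary of the face, components can merge but no new proper component appears. So on the whole face, $R$ simply applies $\varphi$ to $U=X+Y$ and $W=X-Y$.

Every coordinate on the face is $0$, $\pm X+4n$ or $\pm Y+4n$ for a fixed integer $n$. So every constraint of the face compares $\pm U$, $\pm W$ or $\pm U\pm W$ with an even integer. The map $\varphi$ preserves such equations and inequalities, so $R$ maps the face to itself.

On the face, the $\ell_\infty$ distance is
$$\max(|\Delta X|,|\Delta Y|)=\tfrac12\big(|\Delta U|+|\Delta W|\big).$$
A monotone unbiased rounding preserves this in expectation. Summing along a shortest polygonal path completes the proof. ■

PROOF OF THEOREM 1.1: By Lemma 5.1, the optimum of (3) for $b^\circ$ is a multiple of $1/2$. Section 3 gives a solution within $1/5$ of it. We move that solution into $T$ and round it with the best threshold. The resulting cost is a multiple of $1/2$ and has not increased, so it is optimal.

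Each vertex changes its rounded value at no more than two thresholds. So one sorted sweep finds the best threshold in time $k^{O(1)}m\log m$. The lengths $\frac14\|g_v-g_u\|_\infty$ solve (2) for the original $\mu$. ■

PROOF OF THEOREM 1.2: Let the terminals be the labels, with $\mu=d_\Gamma$. Join pixel $i$ to $o_i$ with capacity $\lambda_i$, and to each neighbor $j$ with capacity $\lambda_{ij}$. By Theorem 2.1 the tight span has dimension at most two, so the algorithm applies.

After undoing the scaling, we have optimal points $g_v\in T\cap(\frac18\mathbb Z)^S$. The point at label $a$ has $a$-th coordinate zero, so by minimality it is the row $\mu_{a\cdot}$. Hence $\|g_v-g_u\|_\infty$ is a semimetric that extends $\mu$, and its cost is at most $\min E$.

By part 2 of Theorem 2.1, $T$ contains $O(k^4)$ points of $(\frac18\mathbb Z)^S$. Merge vertices that have the same point. The merged instance has $k^{O(1)}$ pixels and still has a semimetric extension of cost at most $\min E$. By part 1 we can find, in time polynomial in $k$ and $\log m$, a labeling of it that costs no more. Undoing the merge gives a global minimum of $E$. ■

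PROOF OF COROLLARY 1.3: Regard the observations as nodes of the product. There the energy is a sum of one energy for each factor, and Theorem 1.2 minimizes each of them. Now apply the retraction to every label. It fixes the observations and does not increase distances, so the result is optimal for $\Gamma$. ■

## 6. Conclusions

We have shown that exact pixel labeling in almost-linear time does not require the metric to be a sum of cuts. It is possible for every fixed frame and every fixed retract of a product of frames, a class that also contains all median graphs [1].

The result has limits. The dependence on the number of labels is polynomial, not logarithmic as for trees, and the exponent from our proof is far too large for practice. For multiflows we compute the exact value and dual solution, but not an exact optimal flow.

Our method also stops short of all tractable metrics. For example, it does not handle the covering graph of the subspace lattice of a projective plane, where two axes are not enough. Whether every fixed orientable modular graph admits an almost-linear algorithm remains open.
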